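\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{BourGAN from One Random Order:\\ A Short Proof of the Latent-Space Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of BourGAN (Xiao, Zhong and Zheng, 2018): a small subsample of a dataset, embedded in a low-dimensional Euclidean space, reproduces the law of the logarithmic pairwise distances up to a triple-logarithmic Wasserstein error. The sampling analysis reduces to one symmetry argument and one variance estimate. Bourgain's embedding theorem, which the original proof quotes, is proved along the way in a few lines: list the points in random order, and let the $k$-th coordinate of a point be the drop in its distance to the list when the $k$-th entry arrives. The argument needs quadratically fewer subsamples than the original. With a short supplement, it also gives constant error in a one-dimensional latent space.
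\end{abstract}

\section{Introduction}

BourGAN~\cite{xzz} is a generative adversarial network whose latent distribution is built from the data. It takes a subsample, embeds it in Euclidean space, and centers a Gaussian at each embedded point. Its main theorem (Theorem~5 of~\cite{xzz}, stated in full as Theorem~15 there) says that these centers have nearly the same \emph{logarithmic pairwise distance distribution} (LPDD) as the data. If $[\lambda,\Lambda]$ is the observed range of distances and $L\approx\log(\Lambda/\lambda)$, then $O(L^4\log L)$ centers in dimension $O(\log L)$ achieve Wasserstein-$1$ error $O(\log\log L)$ with probability $0.99$.

The work in that proof lies in two places. i)~The subsample is analyzed by cutting the range into bins, decomposing a complete graph into perfect matchings, and applying Bernstein's inequality to every bin and every matching. ii)~The embedding is supplied by the theorems of Bourgain~\cite{bourgain} and of Johnson and Lindenstrauss~\cite{jl}, which are quoted. We shorten the first part and give a short direct proof of the second.

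\paragraph{Technical contributions.}
We prove the theorem at full strength (Theorem~\ref{thm:main}), with $O(L^2)$ centers. It applies to every embedding of logarithmic distortion, including the one used in~\cite{xzz}. The whole proof is in Appendices~\ref{app:embed} and~\ref{app:main}. It quotes no embedding theorem and no lemma of~\cite{xzz}, and its only tail inequality is Markov's.

The main new step is the embedding. For \emph{every} order of the points, two uses of the triangle inequality show that our coordinates do not shrink distances in $\ell_1$ and at most double them in $\ell_\infty$. For a \emph{random} order, each point has only logarithmically many nonzero coordinates. On such sparse vectors the two norms differ by a logarithmic factor, and $\ell_2$ lies between them. This proves Bourgain's theorem.

\section{Related Work}

\paragraph{Metric embeddings.}
The standard proof of Bourgain's theorem~\cite{bourgain,llr} takes as coordinates the distances to random sets of logarithmically many densities. For each pair of points it chooses a sequence of balls, estimates the chance that a random set meets one ball and misses another, and sums a telescoping series. A recent generalization~\cite{cmmv} also samples at many densities and telescopes. Our use of distances to sets, and of telescoping, comes from this tradition. For dimension reduction we repeat the usual Gaussian proof of the Johnson--Lindenstrauss lemma (compare~\cite{dg}), with convenient constants.

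\paragraph{Random orders.}
The successive nearest neighbors of a point in a random order form Cohen's \emph{least-element list}~\cite{cohen}, also called a dominance sequence~\cite{bgs}. Its logarithmic length is well known, and follows from the classical theory of records~\cite{renyi}. Random orders also underlie the partitions of~\cite{ckr} and the tree embeddings of~\cite{frt}, which give logarithmic distortion in $\ell_1$ by using a random radius and a hierarchy of distance scales. These are the closest precedents for our construction. Embeddings with constant average distortion are due to Abraham, Bartal, Neiman and their coauthors (see~\cite{abn}). Our supplementary Corollary~\ref{cor:line} combines that idea with Cauchy projections~\cite{indyk}.

\paragraph{Differences from prior proofs.}
We are not aware of an earlier embedding whose coordinates are the successive drops along a least-element list. It needs no densities, distance scales or repetitions, and its $\ell_1$ lower bound is deterministic. On the sampling side, the textbook variance bound for $U$-statistics~\cite{hoeffding} replaces the bins, the matchings and Bernstein's inequality. From~\cite{xzz} we keep the outline (range, subsample, embedding), the symmetry idea for the range, the union bound over pairs, and the final coupling.

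\section{A Latent Space from One Random Order}

\paragraph{Rationale and overview.}
Half of the data determines a range of distances. The other half supplies an independent subsample, which is then embedded. This section defines these steps, and Section~\ref{sec:theory} bounds the error of each.

\subsection{Distances and Their Distributions}

Throughout, $\log$ has base $2$, and $\cX$ is a distribution on a metric space whose distance $d$ is jointly measurable. The letters $a,b$ denote fresh independent samples from $\cX$.

\paragraph{LPDD.}
The LPDD of $\cX$ is the law of $\log d(a,b)$ given $a\ne b$. The $(\lambda,\Lambda)$-LPDD is its law given $d(a,b)\in[\lambda,\Lambda]$. For a multiset $Y=\{y_1,\dots,y_m\}$, both terms refer to the uniform distribution on $Y$. Equivalently, we take $\log d(y_i,y_j)$ for a uniformly random pair $i\neq j$ satisfying the condition.

\paragraph{Wasserstein-$1$ distance.}
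For two laws on $\R$, the metric $W$ is the infimum of $\E|S-T|$ over all couplings $(S,T)$. It equals the integral of the absolute difference of the two distribution functions~\cite{vallender}. We use only the upper bound, which comes from coupling by quantiles.

\subsection{Preprocessing: Range and Subsample}\label{sec:pre}

Let $x_1,\dots,x_n$ be i.i.d.\ from $\cX$ and let $N=\lfloor n/2\rfloor$. As in Theorem~15 of~\cite{xzz}, set
\[
\lambda=\min_{i<N:\;x_i\ne x_{i+1}}d(x_i,x_{i+1}),\qquad
\Lambda=\max\Big\{2\lambda,\ \max_{i<N}d(x_i,x_{i+1})\Big\},
\]
with $\lambda=1$ if the minimum is over the empty set. Put $L=\max\{4,\log(\Lambda/\lambda)\}$; the truncation keeps the iterated logarithms positive. Let $m\ge(2000L)^2$ be any integer determined by $\lambda$ and $\Lambda$. When $N+m\le n$, the subsample is the multiset $Y=\{x_{N+1},\dots,x_{N+m}\}$.

\subsection{Construction of the Embedding}

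List the entries of $Y$ in uniformly random order as $z_1,\dots,z_m$. For $x\in Y$, define
\begin{equation}\label{eq:phi}
R_k(x)=\min_{j\le k}d(x,z_j),\qquad
\phi_k(x)=R_{k-1}(x)-R_k(x)\ge0,\qquad
\phi=(\phi_2,\dots,\phi_m).
\end{equation}
The embedding is $\phi$ followed by a Gaussian matrix. Appendix~\ref{app:embed} proves the following.

\begin{theorem}[Bourgain's theorem in logarithmic dimension]\label{thm:embed}
For every multiset $Y$ of $m\ge2$ points in a metric space, there is a map $f:Y\to\R^l$ such that
\begin{equation}\label{eq:dist}
d(x,y)\le\|f(x)-f(y)\|_2\le\alpha\,d(x,y)\qquad\text{for all }x,y\in Y,
\end{equation}
with $l=\lceil9\log m\rceil$ and $\alpha=48\log m$.
\end{theorem}

\section{Theoretical Analysis}\label{sec:theory}

We write $\cP$ and $\cP'$ for the $(\lambda,\Lambda)$-LPDDs of $\cX$ and of $Y$. Given a map $f$, we write $\hat\cP$ for the LPDD of the multiset $F=f(Y)$. The three theorems below are proved in Appendix~\ref{app:main}.

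\paragraph{Range of the distances.}
A fresh nonzero distance rarely escapes the observed range.

\begin{theorem}\label{thm:range}
Let $[\lambda,\Lambda]$ be an interval, computed from $x_1,\dots,x_N$, that contains every nonzero $d(x_i,x_{i+1})$ with $i<N$. Let
\[
q=\Pr\big(a\ne b,\ d(a,b)\notin[\lambda,\Lambda]\ \big|\ x_1,\dots,x_N\big).
\]
Then $\E q\le4/(N+1)$.
\end{theorem}

By Markov's inequality, this contains Theorem~3 of~\cite{xzz}, with $C=4$.

\paragraph{Size of the subsample.}
For a fixed range, the sampling error decays like $m^{-1/2}$.

\begin{theorem}\label{thm:sample}
Fix $0<\lambda<\Lambda$, let $w=\log(\Lambda/\lambda)$, and suppose that $\gamma=\Pr(d(a,b)\in[\lambda,\Lambda])>0$. Let $Y$ consist of $m\ge2$ i.i.d.\ samples from $\cX$, and let $0<\varepsilon\le w$. With probability at least $1-2w/(\gamma\varepsilon\sqrt m)$, the law $\cP'$ is defined and $W(\cP,\cP')\le\varepsilon$.
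\end{theorem}

\paragraph{The latent space.}
We now state the main theorem, in the setting of Section~\ref{sec:pre}.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $\Pr(a\ne b)\ge1/2$. With probability at least $0.99$, the following holds. If $n\ge1000m^2$, then every map $f$ satisfying~\eqref{eq:dist}, for any $\alpha$, has
\[
W(\cP,\hat\cP)\le1+\log\alpha .
\]
In particular, take $m=\lceil(2000L)^2\rceil$ and the map of Theorem~\ref{thm:embed}. Then $n\ge L^{31}$ suffices, $F$ consists of $O(L^2)$ points in dimension $O(\log L)$, and
\[
W(\cP,\hat\cP)\le\log\log L+O(1)=O\big(\log\log\log(\Lambda/\lambda)\big).
\]
\end{theorem}

\textit{Remark.} As in~\cite{xzz}, the hypothesis on $n$ involves the random quantity $L$. The theorem bounds the probability that this hypothesis holds and the conclusion fails. The choices made in~\cite{xzz}, namely $m\approx CL^4\log L$, $n\ge L^{c_0}$ and their embedding with $\alpha=O(\log m)$, are also covered when $C$ and $c_0$ are large.

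\paragraph{Removing the triple logarithm.}
If only the LPDD matters, and the worst-case guarantee~\eqref{eq:dist} is not required, the same coordinates give more. The next statement is proved in Appendix~\ref{app:extra} and is not used above.

\begin{corollary}\label{cor:line}
Suppose that $\Pr(a\ne b)\ge1/2$. With probability at least $0.99$, if $n\ge1000m^2$, then there is an injective map $f:Y\to\R$ with $W(\cP,\hat\cP)\le7$.
\end{corollary}

\section{Conclusion}

The latent-space theorem of BourGAN, including the embedding theorem beneath it, follows from the triangle inequality, a count of records and a few moment estimates. Like the original theorem, our result concerns the centers of the latent Gaussian mixture. It makes no claim about the training of the network.

\appendix

\section{Proof of Theorem~\ref{thm:embed}}\label{app:embed}

For $x,y\in Y$, write $v=\phi(x)-\phi(y)$.

\paragraph{Two bounds for every order.}
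Each $R_k$ is $1$-Lipschitz, so $\|v\|_\infty\le2d(x,y)$.

Let $t$ be the last index such that $z_t$ is a nearest point among $z_1,\dots,z_t$ to \emph{both} $x$ and $y$. It exists because the index $1$ qualifies. For $k>t$, at least one of $\phi_k(x)$ and $\phi_k(y)$ is zero, so $|v_k|=\phi_k(x)+\phi_k(y)$. Since $R_m=0$ on $Y$, telescoping gives
\begin{equation}\label{eq:lower}
\|v\|_1\ge\sum_{k>t}\big(\phi_k(x)+\phi_k(y)\big)=R_t(x)+R_t(y)=d(x,z_t)+d(y,z_t)\ge d(x,y).
\end{equation}

\paragraph{Sparsity for a random order.}
Fix $x$, and rank the entries of $Y$ by distance from $x$, breaking ties in advance. If $\phi_k(x)\ne0$, then $z_k$ has the smallest rank among $z_1,\dots,z_k$. These events are independent and have probabilities $1/k$, because the relative ranks of $z_k$ among $z_1,\dots,z_k$, for $k=1,\dots,m$, encode the order bijectively. Writing $\|\cdot\|_0$ for the number of nonzero coordinates, we get
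\[
\E\,2^{\|\phi(x)\|_0}\le\prod_{k=2}^m\Big(1+\frac1k\Big)=\frac{m+1}2\le m .
\]
By Markov's inequality and a union bound, with probability at least $1-1/m$ every $x\in Y$ has $\|\phi(x)\|_0\le3\log m$. Fix such an order. Then every $v$ has at most $s=6\log m$ nonzero coordinates, and therefore
\begin{equation}\label{eq:sandwich}
\frac{d(x,y)}{\sqrt s}\le\frac{\|v\|_1}{\sqrt s}\le\|v\|_2\le\sqrt s\,\|v\|_\infty\le2\sqrt s\,d(x,y).
\end{equation}

\paragraph{Reducing the dimension.}
Let $G$ be an $l\times(m-1)$ matrix with independent $\mathcal N(0,1/l)$ entries. For $v\ne0$, the variable $Q=l\|Gv\|_2^2/\|v\|_2^2$ is chi-squared with $l$ degrees of freedom, so $\E e^{\theta Q}=(1-2\theta)^{-l/2}$ for $\theta<1/2$. Markov's inequality with $\theta=3/8$ and with $\theta=-3/2$ gives
\[
\Pr(Q\ge4l)\le(4e^{-3})^{l/2},\qquad \Pr(Q\le l/4)\le(e^{3/4}/4)^{l/2}.
\]
Both bounds are at most $2^{-l/3}\le m^{-3}$. So with probability at least $1-1/m$, all pairs satisfy $\frac12\|v\|_2\le\|Gv\|_2\le2\|v\|_2$. By~\eqref{eq:sandwich}, the map $f=2\sqrt s\,G\phi$ then satisfies~\eqref{eq:dist} with $\alpha=8s=48\log m$.\qed

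\section{Proofs of the Theorems in Section~\ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:range}}

Let $k=\lfloor N/2\rfloor$. The distances $D_0=d(a,b)$ and $D_j=d(x_{2j-1},x_{2j})$, for $1\le j\le k$, are i.i.d. If $D_0$ is nonzero and outside $[\lambda,\Lambda]$, then it is the unique smallest or the unique largest nonzero term of $D_0,\dots,D_k$. At most two indices have this property, and all indices are equally likely to have it. Hence $\E q\le2/(k+1)\le4/(N+1)$.\qed

\subsection{Proof of Theorem~\ref{thm:sample}}

For $t\in I=[\log\lambda,\log\Lambda]$, let $A(t)=\Pr(\lambda\le d(a,b)\le2^t)$, and let $A'(t)$ be the fraction of pairs $i<j$ with $\lambda\le d(y_i,y_j)\le2^t$. At the right endpoint of $I$ these equal $\gamma$ and, say, $\gamma'$.

The variable $A'(t)$ has mean $A(t)$ and is an average of $\binom m2$ indicators. Each pair of indices meets $2m-3$ pairs, itself included, and disjoint pairs give independent indicators. Every covariance is at most $1/4$, so
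\[
\operatorname{Var}A'(t)\le\frac{2m-3}{4\binom m2}\le\frac1m .
\]
Thus $\E|A(t)-A'(t)|\le1/\sqrt m$, and
\[
Z=\int_I\big(|A(t)-A'(t)|+|\gamma-\gamma'|\big)\,dt\qquad\text{satisfies}\qquad \E Z\le\frac{2w}{\sqrt m}.
\]
By Markov's inequality, $Z<\gamma\varepsilon$ with the stated probability. In that case $\gamma'>0$, since otherwise $Z\ge\gamma w$. The distribution functions of $\cP$ and $\cP'$ are then $A/\gamma$ and $A'/\gamma'$ on $I$, and they agree outside $I$. As $0\le A'/\gamma'\le1$,
\[
\gamma\,W(\cP,\cP')\le\int_I\Big|A-A'+\frac{A'}{\gamma'}(\gamma'-\gamma)\Big|\,dt\le Z<\gamma\varepsilon.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $x_1,\dots,x_N$, which fixes $\lambda,\Lambda,m$ and $q$. If $n<1000m^2$, there is nothing to prove. Otherwise $Y$ consists of $m$ fresh samples. Call $Y$ \emph{good} if
\begin{itemize}
\item[(a)] all its nonzero distances lie in $[\lambda,\Lambda]$, and
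\item[(b)] $\cP'$ is defined and $W(\cP,\cP')\le1$.
\end{itemize}
Property (a) fails with probability at most $\binom m2q\le nq/2000$. If $q\le1/4$, then $\gamma\ge1/2-q\ge1/4$. Since $1\le w\le L$, Theorem~\ref{thm:sample} with $\varepsilon=1$ then shows that (b) fails with probability at most $8L/\sqrt m\le0.004$. So $Y$ is bad with conditional probability at most
\[
0.004+nq/2000 .
\]
This bound also holds for $q>1/4$, where it exceeds $1$. Theorem~\ref{thm:range} gives $\E q\le8/n$, so the total failure probability is at most $0.008$.

Now let $Y$ be good and let $f$ be injective, as every map satisfying~\eqref{eq:dist} is. Draw $(x,y)$ uniformly from the ordered pairs of entries of $Y$ with $x\ne y$. By (a), $\log d(x,y)$ has law $\cP'$. By injectivity, $\log\|f(x)-f(y)\|_2$ has law $\hat\cP$. This coupling, (b) and the triangle inequality give
\begin{equation}\label{eq:couple}
W(\cP,\hat\cP)\le1+\E_{x,y}\left|\log\frac{\|f(x)-f(y)\|_2}{d(x,y)}\right| .
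\end{equation}
Under~\eqref{eq:dist}, the right side is at most $1+\log\alpha$.

Finally, if $m=\lceil(2000L)^2\rceil$, then $1000m^2\le4^{27}L^4\le L^{31}$, and Theorem~\ref{thm:embed} gives $l=O(\log L)$ and $\alpha=O(\log L)$.\qed

\section{Supplements}\label{app:extra}

Neither part of this appendix is needed for the main theorem.

\subsection{Proof of Corollary~\ref{cor:line}}

Let $Y$ be good, and take $\phi$ from~\eqref{eq:phi} with a uniformly random order. Fix $x\ne y$, and put $\rho=d(x,y)$ and $v=\phi(x)-\phi(y)$. Let $B_x$ count the entries of $Y$ within distance $\rho$ of $x$. Let $K_x$ count the indices $k$ with $\phi_k(x)>0$ and $R_k(x)>\rho$. Define $B_y$ and $K_y$ likewise.

Rank the entries by distance from $x$ as before. An entry counted by $K_x$ has some rank $j>B_x$ and precedes all entries of smaller rank. For a given $j$, this has probability $1/j$. Hence $\E K_x\le\ln(m/B_x)$.

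Let $\tau$ be the first index with $\min\{R_\tau(x),R_\tau(y)\}\le\rho$. At most $K_x+K_y+1$ of the coordinates $v_k$ with $k\le\tau$ are nonzero, and each has size at most $2\rho$. The later coordinates contribute at most $R_\tau(x)+R_\tau(y)\le3\rho$ to $\|v\|_1$. So
\[
\E\,\|v\|_1/\rho\le5+2\ln(m/B_x)+2\ln(m/B_y).
\]
Now average over the pairs in~\eqref{eq:couple}. If $x$ has multiplicity $c$, the entries $y\ne x$ have ranks $c+1,\dots,m$, and $B_x$ is at least the rank of $y$. Since $\ln(m/j)$ decreases in $j$, the average of $\ln(m/B_x)$ is at most $\frac1m\sum_{j=1}^m\ln(m/j)\le1$. By symmetry, the average of $\E\|v\|_1/\rho$ is at most $9$.

Set $f=\sum_k\xi_k\phi_k$ with independent standard Cauchy variables $\xi_k$. Given the order, $f(x)-f(y)$ has the law of $\|v\|_1\xi$, where $\xi$ is standard Cauchy. In particular, $f$ is almost surely injective. Also
\[
\E\big|\log|\xi|\big|=\frac4\pi\int_0^1\frac{-\log u}{1+u^2}\,du\le\frac4{\pi\ln2}<2 .
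\]
By~\eqref{eq:lower}, $\log(\|v\|_1/\rho)\ge0$. Jensen's inequality therefore bounds the mean of the last term of~\eqref{eq:couple} by $\log9+2<6$. Some injective realization of $f$ thus has $W(\cP,\hat\cP)\le7$.\qed

\subsection{Theorem~\ref{thm:sample} with High Probability}

Theorem~13 of~\cite{xzz} has logarithmic dependence on the failure probability $\delta$. This also follows from our proof. McDiarmid's inequality~\cite{mcdiarmid} states that if a function $Z$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\Pr(Z\ge\E Z+u)\le\exp(-2u^2/(mc^2))$ for $u>0$. Changing one $y_i$ moves each $A'(t)$ by at most $2/m$, so our $Z$ has $c=4w/m$. Take $u=\gamma\varepsilon/2$. If
\[
m\ge32\Big(\frac{w}{\gamma\varepsilon}\Big)^2\ln\frac e\delta,
\]
then $\E Z\le u$ and $\Pr(Z\ge\gamma\varepsilon)\le\delta$. Hence $W(\cP,\cP')\le\varepsilon$ with probability at least $1-\delta$. The corresponding bound in~\cite{xzz} has the fourth power of $w/(\gamma\varepsilon)$.

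\end{document}
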